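# Density estimation for smooth dynamical systems: a convolution theorem, and Central Limit Theorems from two-point correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimates, with Lipschitz kernels, of the invariant density of a $d$-dimensional dynamical system. The results hold at almost every point and for all bandwidths with $b_n\to0$ and $nb_n^d\to\infty$. Consider an ergodic absolutely continuous measure without zero Lyapunov exponent, preserved by a $C^{1+\alpha}$ diffeomorphism of a closed manifold or by a $C^{1+\alpha}$ interval map with finitely many critical points. With no mixing assumption, we prove that the normalized error is asymptotically the Gaussian error of an independent sample plus an independent term. The Central Limit Theorem therefore follows from the asymptotics of the variance alone. We deduce it when the two-point correlations $\theta_k$ of Lipschitz functions satisfy $\sum\theta_k^{d/(d+2)}<\infty$. When $\theta_k$ decays exponentially, we also prove it for a class of piecewise $C^{1+\alpha}$ maps with bounded derivative, whatever their exponents.

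**Mathematics Subject Classification.** 37A25, 37D25, 60F05, 62G07.

**Keywords and phrases.** Invariant density, kernel estimate, decay of correlations, convolution theorem, Central Limit Theorem.

## 1. Introduction

We want to estimate the marginal density $f$ of a stationary sequence $(X_k)_{k\ge0}$ with values in a bounded open set $U\subset\mathbb R^d$. Put

$$\hat f_n(x)=\frac1{nb_n^d}\sum_{k=0}^{n-1}K\Big(\frac{x-X_k}{b_n}\Big),\qquad Y_n(x)=\sqrt{nb_n^d}\,\big(\hat f_n(x)-\mathbf E\hat f_n(x)\big),\tag{1.1}$$

where, throughout,

$$K\text{ is Lipschitz with compact support},\quad \int K=1,\quad b_n\to0,\quad nb_n^d\to\infty.\tag{1.2}$$

For independent observations and almost every $x$, $Y_n(x)$ converges in law to $\mathcal N(0,\sigma^2(x))$, where $\sigma^2(x)=f(x)\int K^2$. Robinson [21] obtained this limit for mixing sequences.

Prieur [20] proved it for orbits $X_k=T^kX_0$ of interval maps whose covariances are bounded by $d_k\|g\|_{BV}\|h\|_1$ with $\sum d_k<\infty$. She first computes the variance and then applies the Lindeberg–Rio method. Such a bound against the $L^1$ norm is impossible for an invertible map. The usual information on a chaotic system has the form

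$$|\mathrm{Cov}(g(X_0),h(X_k))|\le\theta_k\,\mathrm{Lip}(g)\,\mathrm{Lip}(h),\qquad g,h\in\mathcal L,\ k\ge1,\tag{1.3}$$

where $\mathcal L$ is the space of Lipschitz functions on $\mathbb R^d$ that vanish outside $U$. Prieur identifies the passage to Lipschitz norms as the obstacle to a wider theory, and explains why her estimates would then restrict the bandwidth [20, Remark 4.3 and Appendix].

We prove three results, all at almost every point and for every bandwidth in (1.2).

- **A convolution theorem (Theorem 4.1).** For the systems without zero exponent described in the abstract, every limit law of $Y_n(x)$ has the form $\mathcal N(0,\sigma^2(x))*\nu$. No mixing is assumed. The kernel estimate is thus never asymptotically more accurate than with independent data, and the Central Limit Theorem (CLT) holds whenever $\mathrm{Var}\,Y_n(x)\to\sigma^2(x)$.
- **A CLT under polynomial decay (Theorem 4.2).** For the same systems, the CLT holds if
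$$\sum_k\theta_k^{d/(d+2)}<\infty,\tag{1.4}$$
for instance if $\theta_k=O(k^{-a})$ with $a>1+2/d$.
- **A CLT without hyperbolicity (Theorem 5.1).** If $\theta_k$ decays exponentially, the CLT holds for the piecewise smooth maps of Section 2, with no assumption on the exponents.

For comparison, Theorem A.1 of [20] treats Lipschitz–Lipschitz bounds for $d=1$ under $\sum\theta_k^a<\infty$ for some $a<1/4$. It requires such bounds for functions of arbitrarily many past variables. It also requires bounded joint densities, which excludes deterministic orbits.

Rates of convergence for dynamical systems are given in [14], under covariance bounds against an $L^1$ norm. CLTs for shrinking targets are proved in [15] under assumptions on the transfer operator. Exponential mixing of all orders gives the CLT for a fixed observable [2] and the Poisson law for small balls [9]. Two-point exponential mixing of a smooth measure implies the Bernoulli property [10]. As reported in [12], Castro has recently deduced from two-point exponential mixing the CLT for a fixed observable and an SRB measure. Here the observables have unbounded Lipschitz norms, and the mean number of nonzero terms may grow arbitrarily slowly.

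The form of Theorem 4.1 recalls Hájek's convolution theorem [13], and the splitting of the kernel error for linear processes in [27]. We know of no earlier statement of this kind for general hyperbolic measures.

Section 2 defines the systems, and Section 3 computes the variance. Section 4 contains the convolution theorem and its consequences, and Section 5 removes hyperbolicity. Examples and non-stationary initial laws follow in Sections 6 and 7. The appendix shows that the exponent $1+2/d$ is optimal in the class of stationary sequences to which Section 4 applies.

## 2. Definition of the classes of transformations

We write $\mu=f\,dx$ for the law of $X_0$ and $B(x,r)$ for open balls. The constant $C$ may change from line to line. Put

$$\rho(x,y)=\min\{|x-y|,\ \mathrm{dist}(x,U^c)+\mathrm{dist}(y,U^c)\}.$$

Then $|g(x)-g(y)|\le\mathrm{Lip}(g)\rho(x,y)$ for $g\in\mathcal L$.

A closed manifold $M$ is brought into this setting as follows. Cover it by finitely many small balls such that the $t$-neighbourhood of their boundaries has $\mu$-measure $O(t)$; almost all radii will do. Cut $M$ along these boundaries. Carry the resulting open cells, by charts, to subsets of $\mathbb R^d$ at mutual distance at least 1, and let $U$ be their union. Estimates are computed in these coordinates. Since $\rho(x,y)\le Cd_M(x,y)\le C'|x-y|$, decay of correlations for Lipschitz functions on $M$ gives (1.3) at the same rate.

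**The class $\mathcal H$.** The measure $\mu$ is $T$-invariant and ergodic, and one of the following holds:

- $T$ is a $C^{1+\alpha}$ diffeomorphism of a closed manifold, and no Lyapunov exponent of $\mu$ is zero;
- $T$ is a $C^{1+\alpha}$ map of a compact interval with finitely many critical points, and the exponent of $\mu$ is positive.

**The class $\mathcal T$.** The map $T:U\to\mathbb R^d$ preserves $\mu$. There are an open set $V\subset U$ and constants $L\ge2$, $0<\alpha\le1$ such that:

- $T$ is $C^1$ on $V$ with $\|DT\|\le L$;
- $\|DT(x)-DT(y)\|\le L|x-y|^\alpha$ whenever $[x,y]\subset V$;
- $\mu\{x:\mathrm{dist}(x,V^c)<t\}\le Lt^\alpha$ for $t>0$.

We set $T=0$ outside $U$. Every $C^{1+\alpha}$ self-map of a closed manifold with an absolutely continuous invariant probability belongs to $\mathcal T$: take $V=U\cap T^{-1}U$.

The class $\mathcal H$ will be studied through a tower in the sense of Young [28], with no condition on its tail beyond integrability. Let $w=(w_j)_{j\in\mathbb Z}$ be i.i.d. "words", with joint law $\mathbf Q$ and shift $\tau$. Each word has a length $R(w_j)\in\mathbb N^*$, with finite mean $\bar R$. On $\Delta=\{(w,k):0\le k<R(w_0)\}$ let $F(w,k)=(w,k+1)$, where $(w,R(w_0))$ is identified with $(\tau w,0)$. The map $F$ preserves the probability $\mathbf P$ defined by

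$$\mathbf E_{\mathbf Q}\sum_{k<R(w_0)}\psi(w,k)=\bar R\,\mathbf E\psi.\tag{2.1}$$

**The class $\mathcal R$.** A stationary sequence with marginal density $f$ belongs to $\mathcal R$ if it can be realized as $X_k=\pi\circ F^k$ on such a tower, with the following two properties.

- **(R1)** There are $\lambda<1$ and functions $\pi_j$ of $(w_{-j},\dots,w_j,k)$ such that $\mathbf E\rho(\pi,\pi_j)\le C\lambda^j$ for $j\ge0$.
- **(R2)** For some $c>0$, almost surely $\inf_{k\ge1}k^c|X_k-X_0|>0$.

**Proposition 2.1.** *The stationary orbit of a system in $\mathcal H$ belongs to $\mathcal R$.*

*Proof.* Call a stationary sequence $(a_j)$ on a countable alphabet a *Gibbs chain* if there are $C$ and $\lambda<1$ with the following property. For every $j\ge0$, changing $a_{j+1},a_{j+2},\dots$ multiplies $\mathbf P(a_0=a\mid a_1,a_2,\dots)$ by at most $\exp(C\lambda^j)$. We use three groups of known results.

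*Diffeomorphisms.* By [23, 1], $\mu$ is the image of an ergodic measure $\hat\mu$ on a countable two-sided Markov shift under a Hölder semiconjugacy. This coding preserves the entropy of invariant probabilities, and the unstable space $E^u$ is Hölder on the shift. Pesin's formula [18] and Ruelle's inequality show that $\hat\mu$ is an equilibrium measure of the bounded Hölder potential $-\log|\det DT|_{E^u}|$. They also give positive entropy, since the exponents are nonzero with sum zero.

By [3, 22], the logarithm of the conditional probability under $\hat\mu$ of one symbol given the following ones has $j$-th variation $O(\lambda^j)$ for $j\ge2$. Summing these variations shows that the successive excursions from a fixed symbol form a Gibbs chain. Their length is integrable by Kac's formula.

*Interval maps.* By [8], $\mu$ has positive entropy and is generated by an induced expanding Markov map with full branches, Hölder distortion and integrable return time. The itinerary of this induced map is a Gibbs chain.

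*Regeneration.* After enlarging the probability space, a Gibbs chain can be cut at a stationary sequence of times into i.i.d. words ([7]; see also [17]).

Grouping letters into words gives the required tower, and $\bar R<\infty$ by Kac's formula. It suffices to check (R1) with letters in place of words. For diffeomorphisms it follows from the Hölder continuity of the coding. For interval maps, fix the current branch and the level $k$. The map $T^k$ is monotone on the branch, so it sends the cylinders of depth $j$ to disjoint intervals. Each has conditional probability $O(\lambda^j)$. The mean length of the interval containing $\pi$ is therefore $O(\lambda^j)$.

For (R2) we use the classical link between entropy and recurrence, as in [24]. Take a finite partition with entropy rate $h>0$ whose boundary has $t$-neighbourhoods of measure $O(t)$. By Borel–Cantelli, $T^jx$ is at distance at least $c(x)2^{-j}$ from this boundary for all $j$, with $c(x)>0$ almost surely. If $T$ is $L$-Lipschitz, points within $c(x)(2L)^{-m}$ of $x$ thus share its first $m$ symbols. By [19], for large $m$ these symbols do not recur before time $e^{hm/2}$. This gives (R2). □

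## 3. Convergence in mean squares in the stationary case

In this section $(X_k)$ is any stationary sequence with marginal density $f$. If $B(x,r)\subset U$, let $c_k(x,r)$ be the supremum of $|\mathrm{Cov}(g(X_0),h(X_k))|$ over the $1/r$-Lipschitz functions $g,h$ vanishing outside $B(x,r)$. Such functions are bounded by 1. For other $x$ put $c_k(x,r)=0$.

**Lemma 3.1.** *Assume (1.3), (1.4) and $\mathbf P(X_k=X_0)=0$ for $k\ge1$. For almost every $x$, we have $\sum_{k\ge1}c_k(x,r)=o(r^d)$ as $r\to0$. Consequently, for every kernel as in (1.2),*

$$\mathrm{Var}\sum_{k<n}K\Big(\frac{x-X_k}b\Big)=nb^d\big(\sigma^2(x)+o(1)\big)\quad\text{as }b\to0,\text{ uniformly in }n.\tag{3.1}$$

We need two auxiliary lemmas. Assume without loss that $\theta_k>0$, and put $r_k=\theta_k^{1/(d+2)}$. The sets

$$E_A=\{x:\ B(x,1/A)\subset U,\ \mu(B(x,t))\le At^d\text{ for all }t>0\},\qquad A\in\mathbb N^*,$$

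exhaust $U$ up to a null set.

**Lemma 3.2.** *Under (1.3),*

$$\int c_k(x,r)\,dx\le2^d\theta_kr^{d-2}.\tag{3.2}$$

*Moreover, for $r_k\le t\le1/(8A)$,*

$$\mathbf P\big(\mathrm{dist}(X_0,E_A)<t,\ |X_k-X_0|<2t\big)\le C_At^d.\tag{3.3}$$

**Lemma 3.3.** *(a) Let $\nu_j$ be a decreasing sequence of finite absolutely continuous measures whose masses tend to 0. Then $\lim_j\limsup_{r\to0}r^{-d}\nu_j(B(x,r))=0$ for almost every $x$.*

*(b) For almost every $(x,y)$,*
$$\sum_{1\le k\le\log^9(1/r)}\mathbf P\big(X_0\in B(x,r),\,X_k\in B(y,r)\big)=o(r^d).$$

*Proof of Lemma 3.2.* Let $x$ run over the points of a lattice $z+2r\mathbb Z^d$ for which $B(x,r)\subset U$. Choose admissible functions $g_x,h_x$ with nonnegative covariance. The balls are disjoint, so $\sum\epsilon_xg_x$ and $\sum\epsilon_xh_x$ are $1/r$-Lipschitz for all signs $\epsilon_x$. Apply (1.3) and average over independent signs. This gives $\sum_xc_k(x,r)\le\theta_kr^{-2}$. Integration over $z\in[0,2r)^d$ yields (3.2).

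Let $\phi_z=(1-|\cdot-z|/6t)_+$. On the event in (3.3), every $z\in B(X_0,t)$ satisfies $\mathrm{dist}(z,E_A)<2t$ and $\phi_z(X_0)\phi_z(X_k)\ge1/4$. The first condition implies $B(z,6t)\subset U$ and $\mu(\phi_z)\le A(8t)^d$. Hence $t^d$ times the probability in (3.3) is at most

$$C\int_U\big(c_k(z,6t)+A^2(8t)^{2d}\big)dz\le C_A(\theta_kt^{d-2}+t^{2d})\le C_At^{2d}.\qquad\square$$

*Proof of Lemma 3.3.* The densities of the $\nu_j$ decrease to 0 almost everywhere, so (a) follows from Lebesgue's differentiation theorem.

Each probability in (b) has integral $Cr^{2d}$ in $(x,y)$. Multiply by $r^{-d}$, and sum over $k\le\log^9(2/r)$ and over dyadic $r\le1$. The resulting series is integrable, so its terms tend to 0 almost everywhere. Monotonicity covers the other radii. □

*Proof of Lemma 3.1.* Since $c_k(x,r)\le4c_k(x,r')$ for small $r\le r'\le2r$, we may take $r$ dyadic.

- **Lags with $r_k\le r$.** By (3.2),
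$$\int\sum_r\ \sum_{k:\,r_k\le r}r^{-d}c_k(x,r)\,dx\le C\sum_k\theta_kr_k^{-2}=C\sum_kr_k^d<\infty.$$
These lags therefore contribute $o(r^d)$ almost everywhere.

- **Lags with $r_k>r$.** There are $o(r^{-d})$ of them, because $\sum r_k^d<\infty$. For $x\in E_A$,
$$c_k(x,r)\le\mathbf P\big(X_0,X_k\in B(x,r)\big)+A^2r^{2d}.$$
For $r<1/j$, the sum of these probabilities is at most $\nu_j(B(x,r))$, where
$$\nu_j(\cdot)=\sum_k\mathbf P\big(X_0\in\cdot\,,\ \mathrm{dist}(X_0,E_A)<r_k,\ |X_k-X_0|<2\min(r_k,1/j)\big).$$
These measures are finite by (3.3). Their masses tend to 0 by dominated convergence, so Lemma 3.3(a) applies.

Finally, at a Lebesgue point of $f$, one summand in (3.1) has variance $b^d(\sigma^2(x)+o(1))$. □

## 4. A convolution theorem and a Central Limit Theorem

For points $x_1,\dots,x_l$, put $\mathbf Y_n=(Y_n(x_1),\dots,Y_n(x_l))$ and $\Sigma_l=\mathrm{diag}(\sigma^2(x_1),\dots,\sigma^2(x_l))$. In the statements below, the exceptional null set depends neither on the kernel nor on the bandwidths.

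**Theorem 4.1.** *Let $(X_k)$ belong to $\mathcal R$, for instance the stationary orbit of a system in $\mathcal H$. For almost every $(x_1,\dots,x_l)\in U^l$ and all $K,(b_n)$ satisfying (1.2), there are random vectors $\mathbf W_n$ such that*

$$\mathbf Ee^{\mathrm i\langle t,\mathbf Y_n\rangle}=e^{-\langle t,\Sigma_lt\rangle/2}\,\mathbf Ee^{\mathrm i\langle t,\mathbf W_n\rangle}+o(1)\qquad\text{for every }t\in\mathbb R^l.\tag{4.1}$$

**Corollary 4.1.** *In the same setting:*

*(a) For any constants $c_n$, every limit law of $\mathbf Y_n-c_n$ has the form $\mathcal N(0,\Sigma_l)*\nu$, with $\nu$ a probability.*

*(b) For each $j$, $\liminf_n\mathrm{Var}\,Y_n(x_j)\ge\sigma^2(x_j)$. If $Z$ is standard normal and $s>0$, then*
$$\limsup_n\mathbf P\Big(\sqrt{nb_n^d}\,|\hat f_n(x_j)-f(x_j)|\le s\Big)\le\mathbf P\big(\sigma(x_j)|Z|\le s\big).$$

*(c) If $\mathrm{Var}\,Y_n(x_j)\to\sigma^2(x_j)$ for each $j$, then $\mathbf Y_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_l)$.*

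**Theorem 4.2.** *Let $(X_k)$ belong to $\mathcal R$ and satisfy (1.3) and (1.4). For almost every $(x_1,\dots,x_l)$ and all $K,(b_n)$ satisfying (1.2),*
$$\mathbf Y_n\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\Sigma_l).$$

**Remark 4.1.** The bias depends only on $f$. Suppose that $f$ has Hölder regularity $s$ near the $x_j$, that the moments of $K$ of positive order less than $s$ vanish, and that $nb_n^{d+2s}\to0$. Taylor's formula then allows $\mathbf E\hat f_n(x_j)$ to be replaced by $f(x_j)$.

We prove Theorem 4.1 first. The method is a differential equation for characteristic functions, in the manner of Stein and Tikhomirov [26], combined with resampling as in [5]. All errors are estimated in $L^1$, which is why $\bar R<\infty$ suffices.

*Proof of Theorem 4.1.*

**Choice of the points.** Take distinct Lebesgue points $x_j$ of $f$, and put $B_r=\bigcup_jB(x_j,r)$. The variable $R^*=\sup_{p\ge1}p^{-1}\sum_{|j|\le p}R(w_j)$ is almost surely finite. For almost every choice of the points,

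$$\lim_{A\to\infty}\limsup_{r\to0}r^{-d}\,\mathbf P(X_0\in B_r,\ R^*>A)=0,\tag{4.2}$$

$$\mathbf P\big(X_0\in B_r,\ X_k\in B_r\text{ for some }1\le k\le\log^9(1/r)\big)=o(r^d).\tag{4.3}$$

Indeed, (4.2) is Lemma 3.3(a). In (4.3), visits to different balls are handled by Lemma 3.3(b). A return to the same ball forces $\inf_kk^c|X_k-X_0|<1/A$ once $r$ is small, so (R2) and Lemma 3.3(a) apply.

Write $b=b_n$, $s_n=\sqrt{nb^d}$, and

$$g(y)=\Big(K\big((x_j-y)/b\big)\Big)_{j\le l},\qquad S_n=\sum_{k<n}g(X_k).$$

Let $B=B_r$, where $r$ is a fixed multiple of $b$ such that $g$ vanishes outside $B$. For large $n$ we have

$$|g|\le\|K\|_\infty1_B,\quad\mu(B)=O(b^d),\quad\mu(gg^\top)=b^d(\Sigma_l+o(1)),$$

and $|g(y)-g(y')|\le Cb^{-1}\rho(y,y')$. Set $m=\lceil\log^2(1/b)\rceil$ and $p=m^2$.

**Study of one group of words.** Work under $\mathbf Q$, and put $y_{j,k}=\pi(\tau^jw,k)$ for $0\le k<R(w_j)$. Consider the group $\omega=(w_1,\dots,w_p)$, of total length $R(\omega)$. Let

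$$G=\sum_{j=1}^p\sum_kg(y_{j,k}),\qquad N=\sum_{j=1}^p\sum_k1_B(y_{j,k}).$$

By (2.1), $\mathbf E_{\mathbf Q}N=O(pb^d)$. We also have

$$\mathbf E_{\mathbf Q}\big[N;\ N\ge2\text{ or }R(\omega)>p^2\big]=o(pb^d).\tag{4.4}$$

If $R(\omega)>p^2$, then $R^*(\tau^jw)>p$ for $1\le j\le p$, and we use (2.1) and (4.2). If $R(\omega)\le p^2$ and $N\ge2$, at least half of the visits are followed by another within $p^2$ steps, and we use (2.1) and (4.3).

The sum $\tilde G=\sum_{j=m+1}^{p-m}\sum_kg(\pi_m(\tau^jw,k))$ depends only on $\omega$. By (R1),

$$\mathbf E_{\mathbf Q}|G-\tilde G|\le Cmb^d+Cp\lambda^m/b=o(pb^d).$$

Let $\xi(\omega)$ be the projection of $\tilde G$ on the closed ball of radius $\|K\|_\infty$ if $R(\omega)\le p^2$, and let $\xi(\omega)=0$ otherwise. When $N\le1$, the vector $G$ lies in this ball and $GG^\top=\sum gg^\top(y_{j,k})$. Thus (4.4) gives

$$\mathbf E_{\mathbf Q}|\xi-G|=o(pb^d),\qquad\mathbf E_{\mathbf Q}|\xi|=O(pb^d),\qquad\mathbf E_{\mathbf Q}\,\xi\xi^\top=p\bar Rb^d(\Sigma_l+o(1)).\tag{4.5}$$

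**Effect of resampling a group.** Return to $\mathbf P$, with initial state $(w,\kappa)$. The words $w_j$, $j\ne0$, keep their i.i.d. law and are independent of $(w_0,\kappa)$. For $1\le i\le q=\lfloor n/(p\bar R)\rfloor$, put

$$\omega_i=(w_{(i-1)p+1},\dots,w_{ip}),\qquad\xi_i=\xi(\omega_i).$$

The group $\omega_i$ starts at time $t_i=-\kappa+\sum_{j=0}^{(i-1)p}R(w_j)$. Fix $A$ and let

$$\Gamma_i=\{R(w_0)\le A,\ t_i+p^2\le n\}.$$

This event is determined by $\kappa$ and the words preceding $\omega_i$. Since $p^2=o(n)$, the law of large numbers gives

$$\limsup_n\frac1q\sum_{i\le q}\mathbf P(\Gamma_i^c)\le\mathbf P(R(w_0)>A).\tag{4.6}$$

Let $w'$ be $w$ with $\omega_i$ replaced by an independent copy $\omega_i'$. Primes denote quantities computed from $(w',\kappa)$. We claim that, uniformly in $i$,

$$\mathbf E\big[1_{\Gamma_i}\,|\xi_i|\,|S_n-S_n'-\xi_i|\big]=o(pb^d).\tag{4.7}$$

On $\{R(w_0)\le A\}$ the law of $w$ is at most $A\mathbf Q$, so bounds under $\mathbf Q$ may be used. Let $w''$ be obtained from $w$ by resampling independently all words of index at most $ip$.

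If $j$ is at distance $D\ge1$ from the indices of $\omega_i$, then $w$ and $w'$ agree on $[j-D+1,j+D-1]$. By (2.1) and (R1),

$$\mathbf E_{\mathbf Q}\sum_k|g(y_{j,k})-g(y'_{j,k})|\le C\min(b^d,\lambda^D/b).$$

The sum over these $j$ is $O(mb^d)=o(pb^d)$. For $j>ip$, the same bound compares either $w$ or $w'$ with $w''$. Since $\xi_i$ is bounded, we may therefore cancel the terms before the group, and use the values $g(y''_{j,k})$ after the group in both sums. Three terms of $S_n-S'_n$ remain.

1. *The contribution of $\omega_i$ to $S_n$.* On $\Gamma_i\cap\{\xi_i\ne0\}$ it is the full sum $G$ for that group. By (4.5), it differs from $\xi_i$ by $o(pb^d)$ in mean.

2. *The contribution of $\omega_i'$ to $S_n'$.* It is at most $C$ times the number of visits in that group, which is independent of $\xi_i$. It adds $O(p^2b^{2d})$ to (4.7).

3. *The displacement of the final time.* This term is a sum of at most $R(\omega_i)+R(\omega_i')$ values $\pm g(\pi F^s(\tau^{ip+1}w'',0))$. The range of $s$, together with $\xi_i$ and $\Gamma_i$, is independent of $w''$. By (2.1) and invariance, each value is nonzero with probability at most $\bar R\mu(B)$. This adds at most $Cb^d(p^2+p\bar R)\mathbf E|\xi_i|=O(p^3b^{2d})$.

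As $p$ is of logarithmic order in $1/b$, this proves (4.7).

**The differential equation.** Define

$$\mathbf Z_n=s_n^{-1}\sum_{i\le q}(\xi_i-\mathbf E\xi_i),\qquad\mathbf W_n=\mathbf Y_n-\mathbf Z_n.$$

Fix $t$, and put $v=\langle t,\Sigma_lt\rangle$ and $\zeta_i=\langle t,\xi_i\rangle$. For $u\in[0,1]$ let $\Theta=\langle t,\mathbf Y_n-u\mathbf Z_n\rangle$ and $\varphi_n(u)=\mathbf Ee^{\mathrm i\Theta}$.

After resampling $\omega_i$, the pair $(\Theta',1_{\Gamma_i})$ is independent of $\zeta_i$ and has the law of $(\Theta,1_{\Gamma_i})$. Moreover,

$$s_n(\Theta-\Theta')=(1-u)\zeta_i+\langle t,S_n-S_n'-\xi_i\rangle+u\zeta_i'.$$

We have $\mathbf E|\zeta_i\zeta_i'|=O(p^2b^{2d})$, $\mathbf E|\zeta_i|^3=O(pb^d)$ and $s_n\to\infty$. Hence (4.7) and Taylor's formula give, uniformly in $i$ and $u$,

$$\begin{aligned}\mathbf E\big[1_{\Gamma_i}(\zeta_i-\mathbf E\zeta_i)e^{\mathrm i\Theta}\big]&=\mathbf E\big[1_{\Gamma_i}\zeta_i(e^{\mathrm i\Theta}-e^{\mathrm i\Theta'})\big]\\&=\frac{\mathrm i(1-u)}{s_n}\,\mathbf E\zeta_i^2\ \mathbf E\big[1_{\Gamma_i}e^{\mathrm i\Theta}\big]+o(pb^d/s_n).\end{aligned}$$

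Sum over $i$ and divide by $s_n$. By (4.5), $q\,\mathbf E\zeta_1^2/s_n^2\to v$. The variables $1_{\Gamma_i^c}(\zeta_i-\mathbf E\zeta_i)$ are orthogonal, so removing the indicators changes each side by at most $C(q^{-1}\sum_i\mathbf P(\Gamma_i^c))^{1/2}$. Use (4.6) and let $A\to\infty$. We obtain

$$\frac{d\varphi_n}{du}=-\mathrm i\,\mathbf E\big[\langle t,\mathbf Z_n\rangle e^{\mathrm i\Theta}\big]=(1-u)\,v\,\varphi_n(u)+o(1)$$

uniformly on $[0,1]$. Integration gives $\varphi_n(1)=e^{v/2}\varphi_n(0)+o(1)$, which is (4.1). □

*Proof of Corollary 4.1 and Theorem 4.2.* If $\mathbf Y_n-c_n$ converges in law along a subsequence, so does $\mathbf W_n-c_n$, by (4.1) and Lévy's continuity theorem. This proves (a). The same argument applies to each coordinate.

Along a subsequence with bounded variances, $Y_n(x_j)$ is tight. Its limit laws are centered and have variance at least $\sigma^2(x_j)$, so Fatou's lemma gives the variance bound in (b). Under the assumption of (c), the same argument forces each marginal of $\nu$ to be $\delta_0$. This proves (c).

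For the second part of (b), choose a smooth $h$ with $1_{[-s,s]}\le h\le1_{[-s-\varepsilon,s+\varepsilon]}$. Take $Z$ independent of the $j$-th coordinate $W_{n,j}$ of $\mathbf W_n$. Fourier inversion and dominated convergence give

$$\sup_c\big|\mathbf Eh(Y_n(x_j)-c)-\mathbf Eh(W_{n,j}+\sigma(x_j)Z-c)\big|\to0.$$

The last expectation is at most $\mathbf P(\sigma(x_j)|Z|\le s+\varepsilon)$. Let $\varepsilon\to0$.

Theorem 4.2 follows from (c) and Lemma 3.1, since (R2) excludes $X_k=X_0$. □

## 5. A Central Limit Theorem without hyperbolicity

**Theorem 5.1.** *Let $(T,\mu)$ belong to $\mathcal T$ and satisfy (1.3) with $\theta_k=Ce^{-\gamma_0k}$, $\gamma_0>0$. For almost every $(x_1,\dots,x_l)$ and all $K,(b_n)$ satisfying (1.2),*
$$\mathbf Y_n\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\Sigma_l).$$

These assumptions are in force throughout the section. As $\mathcal L$ is dense in $L^2(\mu)$, the system is mixing. In particular it is ergodic and $\mathbf P(X_k=X_0)=0$, so Lemma 3.1 applies.

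The tower is replaced by a fourth moment bound and by the asymptotic independence of long blocks. Write $\|H\|=\sup|H|+\mathrm{Lip}(H)$.

**Lemma 5.1.** *There are $C,\gamma>0$ such that, for all $n,k\ge1$ and all bounded Lipschitz $H,H'$ on $(\mathbb R^d)^n$,*
$$|\mathrm{Cov}(H(X_0,\dots,X_{n-1}),H'(X_k,\dots,X_{k+n-1}))|\le\|H\|\|H'\|e^{Cn-\gamma k}.$$

**Lemma 5.2.** *For almost every $x$ and every kernel, the centered sums $\bar S_n$ of the variables $K((x-X_k)/b)$, $k<n$, satisfy $\|\bar S_n\|_4\le C\sqrt{nb^d}$ for all small $b$ and all $n\ge b^{-d}$.*

For $\eta\in(\mathbb R^d)^n$, let $z^\eta(x)=(z_0,\dots,z_n)$ be the perturbed orbit defined by $z_0=x$ and $z_{k+1}=Tz_k+\eta_k$.

**Lemma 5.3.** *Fix $\varepsilon>0$. Then $\mathbf EH(z^\eta(X_0))-\mathbf EH(z^0(X_0))\to0$ as $n\to\infty$, uniformly over $|\eta|\le e^{-\varepsilon n}$, $|H|\le1$ and $\mathrm{Lip}(H)\le e^{\varepsilon n/4}$.*

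**Lemma 5.4.** *Fix $\delta>0$, and let $1\le a_n$ and $a_n+\delta n\le a_n'\le n$. Let $H_n,H_n'$ be bounded by 1, with Lipschitz constants at most $e^{o(n)}$. Then*
$$\mathrm{Cov}\big(H_n(X_0,\dots,X_{a_n-1}),\,H_n'(X_{a_n'},\dots,X_n)\big)\to0.$$

**Remark 5.1.** The idea that exponential mixing dominates the subexponential growth in neutral directions is due to Dolgopyat, Kanigowski and Rodriguez Hertz [10]. Lemma 5.3 implements it by a volume computation, without their finite-time foliations. The treatment of short returns in Lemma 5.2 follows [6, 9], and its moment recursion is in the spirit of Ibragimov [16].

*Proof of Lemma 5.1.* For $s\le1$ let

$$\Omega(n,s)=\{x:\mathrm{dist}(T^jx,V^c)\ge s\text{ for }0\le j<n\}.$$

Its complement has measure at most $nLs^\alpha$. By induction,

$$x\in\Omega(n,s),\ |y-x|<sL^{-n}\ \Longrightarrow\ |T^jy-T^jx|\le L^j|y-x|\quad(j\le n).\tag{5.1}$$

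Assume $\|H\|\le1$. The function equal to $H(x,\dots,T^{n-1}x)$ on $\Omega(n,s)$ and to 0 on $U^c$ is $2nL^n/s$-Lipschitz. Extend it to an element of $\mathcal L$ bounded by 1, and do the same for $H'$. The covariance is then at most $Cns^\alpha+Cn^2L^{2n}s^{-2}\theta_k$. Choose $s=e^{-\gamma_0k/3}$. □

*Proof of Lemma 5.2.*

**Short returns.** For small $r$ put $k_0=\lfloor\log(1/r)/(8\log L)\rfloor$ and $t=\max(r^{1/2},r_{k_0})$. We claim that, for some $c>0$ and all $k\ge1$,

$$\mathbf P\big(\mathrm{dist}(X_0,E_A)<r,\ |X_k-X_0|<2r\big)\le C_Ar^{2c}.\tag{5.2}$$

For $k\ge k_0$, apply (3.3) with this $t$. For $k<k_0$, choose a multiple $k'\in[k_0,2k_0]$ of $k$. If $X_0\in\Omega(2k_0,r^{1/2})$ and $|X_k-X_0|<2r$, then (5.1) gives $|X_{k'}-X_0|\le4k_0r^{3/4}<t$. Now (3.3) at lag $k'$, together with the bound on $\mu(\Omega^c)$, proves (5.2).

It follows that $\int_{E_A}\mathbf P(X_0,X_k\in B(x,r))\,dx\le C_Ar^{d+2c}$. Sum over $k\le\log^3(1/r)$ and over dyadic $r$, with weight $r^{-d-c}$. The series converges, which controls the lags up to $\log^2(1/r)$ for almost every $x$. For larger lags, apply (1.3) to a Lipschitz majorant of $1_{B(x,r)}$. Thus, for almost every $x$, all small $r$ and all $n$,

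$$\sum_{k=1}^n\mathbf P\big(X_0,X_k\in B(x,r)\big)\le C(nr^{2d}+r^{d+c}).\tag{5.3}$$

**An inequality for blocks.** Let $h=H(X_0,\dots,X_{n-1})$ with $\|H\|\le e^n$, and put $h_i=|h|\circ T^{in}$. By Lemma 5.1, there is an integer $q$, depending only on the system, such that $\mathbf Eh_i^2h_j^2\le\|h\|_2^4+e^{-4n}$ whenever $|i-j|\ge q$. Comparing each index with that of the largest term gives

$$\sum_{i<J}h_i\le2q\max_ih_i+J\max_{|i-j|\ge q}(h_ih_j)^{1/2}.$$

Therefore

$$\Big\|\sum_{i<J}h_i\Big\|_4\le2qJ^{1/4}\|h\|_4+J^{3/2}(\|h\|_2+e^{-n}).\tag{5.4}$$

Below, $n\ge n_0=\lceil\log^2(1/b)\rceil$ and $\|H\|\le Cn/b$. For small $b$, (5.4) therefore applies and $e^{-n}\le b^d$.

**Times up to $b^{-d}$.** Take a $C/b$-Lipschitz function $\phi$, equal to 1 on the support of $K((x-\cdot)/b)$, with $0\le\phi\le1_{B(x,Cb)}$. Put

$$D_n=\Big(\sum_{k<n}\phi(X_k)-1\Big)_+,$$

and let $\Pi_n$ count the pairs of visits to $B(x,Cb)$ before time $n$. Then

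$$D_n^2\le2\Pi_n,\qquad D_{Jn}\le\sum_{i<J}D_n\circ T^{in}+J\,1_{\{\Pi_{Jn}\ge1\}}.$$

By (5.3), $\mathbf E\Pi_n\le Cnb^d(nb^d+b^c)$. Let $\beta=\min(1/2,c/(2d))$, fix an integer $J$ with $J^{\beta/4}\ge4q$, and put

$$u_n=\|D_n\|_4\,(nb^d)^{-(1+\beta)/4}.$$

The bound $\mathbf ED_{n_0}^4\le2n_0^2\,\mathbf E\Pi_{n_0}$ gives $u_{n_0}\le1$ for small $b$. As long as $nb^d\le1$, we have $\mathbf E\Pi_{Jn}\le C(nb^d)^{1+\beta}$, so (5.4) yields $u_{Jn}\le u_n/2+C$.

Let $n_1$ be the first number $n_0J^j$ exceeding $b^{-d}$. Then $\|D_{n_1}\|_4\le C$, and hence $\|\bar S_n\|_4\le C$ for all $n\le n_1$.

**Longer times.** By (3.1) and (5.4), for $n\ge n_1$,

$$\|\bar S_{Jn}\|_4\le\tfrac12J^{1/2}\|\bar S_n\|_4+C\sqrt{nb^d}.$$

This proves the lemma for $n=n_1J^j$. For other $n$, expand $\lfloor n/n_1\rfloor$ in base $J$ and use Minkowski's inequality. □

*Proof of Lemma 5.3.*

**The linearized equation.** The critical values of $T|_V$ form a Lebesgue null set, so $\det DT\ne0$ $\mu$-almost everywhere. Invariance and a local change of variables give $f(Tx)|\det DT(x)|\ge f(x)$. Iterating and applying the ergodic theorem, we find $\int\log|\det DT|\,d\mu\ge0$. Hence $\log\|DT^{\pm1}\|$ is integrable.

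By Oseledets' theorem [25], there are finite numbers $\chi_1\ge\dots\ge\chi_d$ and, for almost every $x$, a basis $(e_i)$ such that

$$|DT^k(x)e_i|=e^{k\chi_i+o(k)},\qquad|\det DT^k(x)|=e^{k\sum\chi_i+o(k)}.$$

Let $u$ be the number of positive exponents. By Fubini's theorem, some fixed $u$-dimensional subspace $E$ is transverse to $\mathrm{span}(e_{u+1},\dots,e_d)$ for almost every $x$. Projecting along this span, we may assume $e_1,\dots,e_u\in E$. If $u=0$, Lebesgue measure on $E$ means the unit mass.

Let $M_k$ be the matrix with columns $e^{-k\chi_i}DT^k(x)e_i$. Its norm and the modulus of its determinant are $e^{o(k)}$, so $\|M_k^{-1}\|=e^{o(k)}$. The substitution $\zeta_k=M_ky_k$ turns

$$\zeta_{k+1}-DT(T^kx)\zeta_k=\eta_k,\qquad0\le k<n,\tag{5.5}$$

into $y_{k+1}=\mathrm{diag}(e^{\chi_i})y_k+M_{k+1}^{-1}\eta_k$. Solve forwards from $y_0^i=0$ for $i>u$, and backwards from $y_n^i=0$ for $i\le u$. This gives a solution of (5.5) with $\zeta_0\in E$ and $|\zeta|\le e^{o(n)}|\eta|$.

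**Volumes of level sets.** On $(x+E)\times(\mathbb R^d)^n$ define $\Phi(z)=(z_{k+1}-Tz_k)_{k<n}$. Let $m_\eta$ be the image of Lebesgue measure on $x+E$ under $z^\eta$. It is carried by $\{\Phi=\eta\}$.

Put $r=e^{-\varepsilon n/2}$ and $\delta=\alpha\varepsilon/4$. Call $x$ *good* if $x\in\Omega(n,e^{-\delta n})$ and the derivative $A=D\Phi(z)$ at $z=z^0(x)$ has a right inverse of norm at most $e^{\delta n}$. By the previous step, the $\mu$-measure of the good set tends to 1.

For good $x$, let $A^+$ be the right inverse with range $(\ker A)^\perp$, which has minimal norm. Let $P$ be the orthogonal projection on $\ker A$. On $B(z,2r)$ consider

$$\Psi(z')=P(z'-z)+A^+\Phi(z').$$

Since $P+A^+A=I$, we have $\|D\Psi-I\|\le e^{\delta n}L(2r)^\alpha=O(e^{-\delta n})$. The dimension is $O(n)$, so $\Psi$ is injective with Jacobian $1+o(1)$. It maps each ball $B(z',r)\subset B(z,2r)$ onto a set lying between two balls of center $\Psi(z')$ and radii $r(1\pm o(1))$.

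The map $z'\mapsto(z'_0,\Phi(z'))$ has Jacobian 1. In these coordinates $D\Psi$ is block triangular for the splitting $\ker A\oplus(\ker A)^\perp$. Thus $\Psi$ sends $\{\Phi=\eta\}$ into the plane $\ker A+A^+\eta$, and sends $m_\eta$ to a measure with density $|\det A^+|(1+o(1))$ on its image. Here $\det A^+$ is the determinant of $A^+$ as a map onto its range.

Suppose $|z'-z|<r$ and $|\eta|,|\Phi(z')|\le e^{-\varepsilon n}$. Then $\Psi(z')$ lies within $2e^{(\delta-\varepsilon)n}=o(r)$ of that plane. Writing $v_u$ for the volume of the unit ball of $\mathbb R^u$, we obtain, uniformly,

$$m_\eta(B(z',r))=v_ur^u\,|\det A^+|\,(1+o(1)).\tag{5.6}$$

**Coupling.** Send each good $x$ to a point $x'$ chosen uniformly in

$$I(x)=\{x'\in x+E:\ |z^\eta(x')-z^0(x)|<r\}.$$

Let $\mathsf M$ be the resulting operator on $L^1(\mathbb R^d)$, the mass of the other points being discarded. It is a positive contraction.

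For $x'\in I(x)$, two applications of (5.6) give

$$|I(x)|=m_\eta(B(z^0(x),r))=(1+o(1))\,m_0(B(z^\eta(x'),r)).$$

For fixed $x'$, the good points $x$ with $x'\in I(x)$ have measure at most $m_0(B(z^\eta(x'),r))$ in $x'+E$. Hence $\mathsf M1\le1+o(1)$.

Also $|x-x'|<r$. Thus $\|(\mathsf M\phi-\phi)_+\|_1\to0$ for continuous compactly supported $\phi\ge0$, and by density for $\phi=f$. Since $\int\mathsf Mf\to1$, we get $\|\mathsf Mf-f\|_1\to0$, uniformly in $\eta$. Finally,

$$|H(z^\eta(x'))-H(z^0(x))|\le e^{-\varepsilon n/4}\qquad\text{for }x'\in I(x),$$

which proves the lemma. □

*Proof of Lemma 5.4.* We drop the index $n$ from $a,a',H,H'$. Choose $\varepsilon>0$ with $(d+2)\varepsilon<\gamma\delta$, and put $r=e^{-\varepsilon n}$. Let $\phi_r=r^{-d}\phi(\cdot/r)$, where $\phi$ is a smooth even probability density supported in $B(0,1/2)$.

Write $H'(X_{a'},\dots,X_n)=h(X_{a'})$, and put $G=h*\phi_r$ and $k=a'-a$. Apply Lemma 5.3 to the product $HH'$, with independent perturbations of density $\phi_r$ at times $a$ and $a'$. With $\psi=G\circ T^k-\mu(G)$, this gives

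$$\mathbf E[HH']=\mu(G)\,\mathbf EH+\mathbf E\big[H\cdot(\psi*\phi_r)(X_a)\big]+o(1).$$

Now

$$f(x)\,|\psi*\phi_r(x)|\le|\mathrm{Cov}(\phi_r(X_0-x),G(X_k))|+2\int\phi_r(y-x)|f(y)-f(x)|\,dy.$$

The covariance is $O(r^{-d-2}e^{-\gamma\delta n})=o(1)$ by Lemma 5.1. The last term tends to 0 in $L^1(dx)$, by continuity of translations. Integrating over $U$, we obtain $\mathbf E[HH']=\mu(G)\mathbf EH+o(1)$. The case $H=1$ gives $\mathbf EH'=\mu(G)+o(1)$. □

*Proof of Theorem 5.1.* Fix $t\in\mathbb R^l$ and put $v=\langle t,\Sigma_lt\rangle$. The covariances between kernels at two different points sum to $o(b^d)$. This follows from Lemma 3.3(b) for lags up to $\log^2(1/b)$, and from (1.3) for larger lags. Together with (3.1), it shows that any $n'$ consecutive terms of $\langle t,\mathbf Y_n\rangle$ have a sum of variance $(n'/n)(v+o(1))$.

Fix $J\ge2$. Split the time interval into $J$ equal blocks, each followed by a gap of length $n/J^3+O(J)$. The gaps contribute $O(J^{-1/2})+o(1)$ in $L^2$. By Lemma 5.2, the contributions $\zeta_1,\dots,\zeta_J$ of the blocks satisfy, for large $n$,

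$$\mathbf E\zeta_i=0,\qquad\mathbf E\zeta_i^2=v(J^{-1}-J^{-3})+o(1),\qquad\mathbf E\zeta_i^4\le CJ^{-2}.$$

Since $b^{-d}\le n$ eventually, the functions $e^{\mathrm i\zeta_i}$ of the observations have Lipschitz constants polynomial in $n$. Applying Lemma 5.4 $J-1$ times gives

$$\mathbf Ee^{\mathrm i\sum\zeta_i}=\Big(1-\frac v{2J}+O(J^{-3/2})\Big)^J+o(1).$$

Let $n\to\infty$, then $J\to\infty$. □

## 6. Examples of dynamical systems

- **Nonuniformly hyperbolic systems.** Theorem 4.1 applies to every ergodic component of positive volume and nonzero exponents of a volume-preserving $C^{1+\alpha}$ diffeomorphism. Theorem 4.2 then needs only a two-point correlation bound, however it was obtained. No estimate of return times is required.

- **Systems with zero exponents.** Ergodic toral automorphisms mix exponentially for Lipschitz functions, even when some eigenvalues have modulus one. Theorem 5.1 applies to them and to their smooth conjugates, whose invariant densities need not be constant.

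- **Rotations.** Hyperbolicity cannot simply be deleted from the definition of $\mathcal H$ in Theorem 4.1. For the golden rotation, the Denjoy–Koksma inequality bounds the centered kernel sums by $C\log n$, uniformly in $b$. Thus $Y_n(x)\to0$ when $nb_n/\log^2n\to\infty$.

Systems with both a zero exponent and subexponential decay of correlations are not treated here.

## 7. A non-stationary case

**Theorem 7.1.** *For orbits of ergodic dynamical systems, Theorems 4.1, 4.2 and 5.1 remain valid if $X_0$ has any law $p\,d\mu$. The centering in (1.1) is still computed under $\mu$.*

*Proof.* We use Eagleson's argument [11]. Since $|\mathbf Y_n\circ T-\mathbf Y_n|\le C/\sqrt{nb_n^d}$, every bounded $h$ satisfies

$$\int(h-h\circ T)\,e^{\mathrm i\langle t,\mathbf Y_n\rangle}d\mu\to0.$$

By ergodicity, the functions $h-h\circ T$ are dense among the centered functions of $L^1(\mu)$. The same limit therefore holds with $p-1$ in place of $h-h\circ T$. □

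## Appendix A. Optimality of the exponent for weakly dependent sequences

The following example belongs to $\mathcal R$ but is not a deterministic orbit. We do not claim that the exponent is optimal within $\mathcal H$.

**Theorem A.1.** *There is a sequence in $\mathcal R$, uniformly distributed on $(0,1)^d$, with $\theta_k=O(k^{-1-2/d}\log^7k)$ and the following property. For every kernel there are bandwidths satisfying (1.2) such that $|Y_n(x)|\to\infty$ in probability for every $x\in(0,1)^d$.*

*Proof.* Put $R_j=j^32^{jd}$ and $\Xi_j=\{\xi\in\mathbb Z^d:2^j\le|\xi|_\infty<2^{j+1}\}$. To form a word, choose $j\ge1$ with probability proportional to $j^{-2}/R_j$. Then choose $\xi$ uniformly in $\Xi_j$ and a uniform phase $\vartheta$. Given these, the word consists of $R_j$ independent points with density $1+\cos(2\pi\langle\xi,y\rangle+\vartheta)$.

The stationary concatenation has uniform marginals and satisfies (R1) with $\pi_j=\pi$. Its bivariate densities are uniformly bounded, so (R2) follows from Borel–Cantelli. The proportion $q_j$ of time spent in words of type $j$ is proportional to $j^{-2}$.

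In terms of Fourier coefficients, for $k\ge1$,

$$\mathrm{Cov}(g(X_0),h(X_k))=\sum_jq_j\Big(1-\frac k{R_j}\Big)_+\frac1{2|\Xi_j|}\sum_{\xi\in\Xi_j}\mathrm{Re}\,\hat g(\xi)\overline{\hat h(\xi)}.\tag{A.1}$$

By Parseval's identity we may take $\theta_k=C\sum_{R_j>k}j^{-2}2^{-j(d+2)}$, which has the stated order.

Take $g=K((x-\cdot)/b)$ with $b=c2^{-j}$, where $c$ is so small that $|\hat K(b\xi)|\ge1/2$ on $\Xi_j$. For large $j$, the support of $g$ lies in the cube, and translation invariance shows that the law of the sums does not depend on $x$. All terms of (A.1) with $h=g$ are nonnegative. Hence

$$v_j:=b^{-d}\sum_{k\in\mathbb Z}\mathrm{Cov}(g(X_0),g(X_k))\ge c'q_jR_jb^d\ge c''j,$$

and $v_j<\infty$ since $\sum\theta_k<\infty$.

The sums of $g-\mu(g)$ over whole words are i.i.d. and centered, with variance $\bar Rb^dv_j$. The two incomplete words are bounded in probability. Anscombe's theorem [4] therefore gives $Y_n(x)\xrightarrow{\mathcal D}\mathcal N(0,v_j)$ for this fixed bandwidth. Let $j=j(n)$ tend to infinity sufficiently slowly. □
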